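# A strongly convergent method with optimal evaluation counts for a Lipschitz hemicontractive-type mapping and a Lipschitz monotone variational inequality

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $T$ be a Lipschitz hemicontractive-type multi-valued mapping and $A$ a Lipschitz monotone mapping in a Hilbert space. Assume that some fixed point of $T$ solves the variational inequality for $A$, and that $Tp=\{p\}$ at every such common solution $p$. We give a scheme that converges strongly to the nearest common solution, provided that $I-T$ is demiclosed at zero or that all cuts are stored. It reaches a fixed point residual $\varepsilon_T$ and a variational inequality residual $\varepsilon_A$ with $O(\varepsilon_T^{-2})$ evaluations of $T$ and $O(\min\{\varepsilon_A^{-2},\varepsilon_A^{-1}\varepsilon_T^{-1}\})$ evaluations of $A$. In $\ell^2$, for small tolerances and Lipschitz constant of $T$ at least $2$, both counts are optimal up to absolute constants among all deterministic and randomized methods. Neither count can be lowered by spending more evaluations on the other mapping.

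2020 *Mathematics Subject Classification.* 47H09, 47H10, 47J20, 47J25, 90C60.

*Key words and phrases.* Hemicontractive-type mapping, monotone mapping, strong convergence, oracle complexity, lower bound.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $CB(C)$ for the nonempty closed bounded subsets of $C$ and $D$ for the Pompeiu-Hausdorff metric.

A mapping $T:C\to CB(C)$ is *$L$-Lipschitz* if $D(Tx,Ty)\le L\|x-y\|$ for all $x,y\in C$. It is *hemicontractive-type* if $F(T)=\{p\in C:p\in Tp\}$ is nonempty and

$$D^2(Tx,Tp)\le\|x-p\|^2+\|x-v\|^2\qquad(x\in C,\ v\in Tx,\ p\in F(T)).\tag{1.1}$$

The mapping $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $\operatorname{dist}(x_n,Tx_n)\to0$ imply $x\in Tx$.

A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *$\alpha$-inverse strongly monotone* if this inner product is at least $\alpha\|Ax-Ay\|^2$. Put

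$$VI(C,A)=\{p\in C:\langle Ap,c-p\rangle\ge0\ \text{for all }c\in C\},\qquad\mathcal F=F(T)\cap VI(C,A).$$

We work under the following hypothesis.

**(H)** $T:C\to CB(C)$ is hemicontractive-type and $L$-Lipschitz with $L\ge1$. The mapping $A:C\to H$ is monotone and $d$-Lipschitz with $d>0$. The set $\mathcal F$ is nonempty, and $Tp=\{p\}$ for all $p\in\mathcal F$.

In 2016, Meche, Sangago and Zegeye [11] studied the scheme

$$\begin{cases}z_n=P_C(x_n-\gamma_nAx_n),\quad u_n=P_C(x_n-\gamma_nAz_n),\\ y_n=(1-\lambda_n)x_n+\lambda_nv_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)(a_nx_n+b_nw_n+c_nu_n),\end{cases}\tag{1.2}$$

with $v_n\in Tx_n$, $w_n\in Ty_n$ and $\|v_n-w_n\|\le2D(Tx_n,Ty_n)$. Their Theorem 3.2 gives $x_n\to P_{\mathcal F}u$ for suitable parameters, if (H) holds, $\mathcal F$ is closed and convex, and $I-T$ is demiclosed at zero. It gives no rate. Strong convergence theorems for related common solution problems appear, for example, in [6, 7].

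To measure speed, we use the residuals

$$r_T(x)=\operatorname{dist}(x,Tx),\qquad r_A(x)=d\,\|x-P_C(x-d^{-1}Ax)\|\qquad(x\in C).\tag{1.3}$$

They vanish exactly on $F(T)$ and $VI(C,A)$, respectively. We call $x\in C$ an *$(\varepsilon_T,\varepsilon_A)$-solution* if $r_T(x)\le\varepsilon_T$ and $r_A(x)\le\varepsilon_A$. Given an anchor $u$ and a bound $R\ge\operatorname{dist}(u,\mathcal F)$, put

$$K_T=\frac{LR}{\varepsilon_T},\qquad K_A=\frac{dR}{\varepsilon_A},\qquad K=\min\{K_T,K_A\}.\tag{1.4}$$

Rates are known for each problem alone. For single-valued $T$, hemicontractivity is Minty's condition for $I-T$, under which extragradient methods need $O(K_T^2)$ evaluations (Dang and Lan [5]). For monotone $A$, anchored extragradient methods need only $O(K_A)$ evaluations (Yoon and Ryu [18], Lee and Kim [10], and, with constraints, Cai, Oikonomou and Zheng [3]). This order is optimal for deterministic methods [13, 18].

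For the common problem, treating both mappings under Minty's condition leads to $O(K_T^2+K_A^2)$ evaluations of each. One might hope instead for $O(K_T^2)$ evaluations of $T$ and $O(K_A)$ evaluations of $A$. Such a separation of costs does occur in composite optimization (Lan [9]) and for monotone variational inequalities with functional constraints (Wu, Luo and Ouyang [17]).

In this paper we show that the answer lies between these two. The numbers of evaluations of $T$ and of $A$ needed in the worst case have the orders

$$N_T\asymp K_T^2,\qquad N_A\asymp K_A\min\{K_A,K_T\}.\tag{1.5}$$

Under (H) and for $K\ge1$, one scheme attains both orders without knowing $R$ (Theorem 3.1 and Corollary 3.1). It converges strongly to $P_{\mathcal F}u$ under the hypotheses of [11], and without demiclosedness if it stores all its cuts (Theorem 3.2). The matching lower bounds hold in $\ell^2$, for $L\ge2$ and $K\ge160$, against all randomized methods (Theorem 3.3). To our knowledge, both the upper and the lower bound for $N_A$ are new.

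Several tools are borrowed. The outer projections are those of Haugazeau's method (see [2]), and cuts from inexact resolvents are due to Solodov and Svaiter [14]. Storing all cuts is the shrinking projection method [15]; Bauschke, Chen and Wang [1] showed that this avoids demiclosedness for quasi-nonexpansive mappings. Our inner loop is a projected form of the methods of [3, 10]. Hiding a chain of coordinates by a random rotation follows [4, 16]. The new element in the lower bound is a pair of interlocking chains, in which $T$ cannot be used to enter a block of coordinates until $A$ has been used to cross the previous one.

## 2. PRELIMINARIES

For $z\in C$, let $N_Cz=\{g\in H:\langle g,c-z\rangle\le0\text{ for all }c\in C\}$. Thus $z=P_Cx$ if and only if $z\in C$ and $x-z\in N_Cz$. Fix $u\in H$ and put

$$Q(x)=\{q\in H:\langle x-u,q-x\rangle\ge0\}.$$

If $x$ is the projection of $u$ onto a closed convex set, then that set lies in $Q(x)$. Moreover,

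$$\|q-x\|^2\le\|q-u\|^2-\|x-u\|^2\qquad(q\in Q(x)).\tag{2.6}$$

**Lemma 2.1.** (Minty [12]) *Let $A:C\to H$ be continuous and monotone. A point $p\in C$ belongs to $VI(C,A)$ if and only if $\langle Ac,c-p\rangle\ge0$ for all $c\in C$.*

**Lemma 2.2.** *Assume* (H), *and let $p\in\mathcal F$ and $z\in C$.*

(a) *$\langle z-w,z-p\rangle\ge0$ for every $w\in Tz$.*

(b) *$\langle b,z-p\rangle\ge0$ for every $t\ge0$ and $b\in tAz+N_Cz$.*

(c) *$r_A(z)\le\|g\|$ for every $g\in Az+N_Cz$.*

(d) *$r_T$ is $(1+L)$-Lipschitz and $r_A$ is $3d$-Lipschitz.*

*Proof.* Since $Tp=\{p\}$, inequality (1.1) gives $\|w-p\|^2\le\|z-p\|^2+\|z-w\|^2$, which is (a). Part (b) follows from Lemma 2.1 and the definition of $N_Cz$. For (c), note that $z=P_C(z+d^{-1}(g-Az))$ and that $P_C$ is nonexpansive.

The first claim of (d) is the triangle inequality. The second follows from
$$x-P_C(x-d^{-1}Ax)=(I-P_C)(x-d^{-1}Ax)+d^{-1}Ax,$$
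because $I-P_C$ is nonexpansive. □

We now define an approximate resolvent $E_m(x)=(z,b)$ for $x\in H$ and an integer $m\ge0$. Put $E_0(x)=(P_Cx,\,x-P_Cx)$. For $m\ge1$, let

$$Gc=\frac md\,Ac+c-x\quad(c\in C),\qquad\gamma=\frac1{m+1},\qquad z_0=x,\qquad g_0=0.$$

For $0\le i<4(m+1)$, compute

$$\begin{cases}s_i=\dfrac{x+iz_i}{i+1},\qquad y_i=P_C\Big(s_i-\dfrac{i\gamma}{i+1}\,g_i\Big),\\[2mm] z_{i+1}=P_C(s_i-\gamma Gy_i),\\[1mm] g_{i+1}=Gz_{i+1}-Gy_i+\gamma^{-1}(s_i-z_{i+1}).\end{cases}\tag{2.7}$$

Then set $z=z_{4(m+1)}$ and $b=g_{4(m+1)}+x-z$. This takes $8(m+1)\le16m$ evaluations of $A$, all at points of $C$.

**Lemma 2.3.** *Let $A$ be monotone and $d$-Lipschitz. Let $(z,b)=E_m(x)$ and $e=b-(x-z)$. Then $z\in C$,*

$$b\in\frac md\,Az+N_Cz,\qquad2\|e\|^2\le\langle e,x-z\rangle,\qquad\|b\|\le\frac32\|x-z\|.\tag{2.8}$$

*Proof.* The third assertion of (2.8) follows from the second, and the case $m=0$ is clear. Let $m\ge1$. Then $G$ is monotone and $\gamma^{-1}$-Lipschitz.

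Fix $i$ and put $h=\gamma^{-1}(s_i-z_{i+1})$. Since $h-Gy_i\in N_Cz_{i+1}$, we have $g_{i+1}\in Gz_{i+1}+N_Cz_{i+1}$. At the last step this gives the first assertion. Since $z_{i+1}\in C$,

$$\|g_{i+1}-h\|\le\gamma^{-1}\|z_{i+1}-y_i\|\le\gamma^{-1}\Big\|z_{i+1}-s_i+\frac{i\gamma}{i+1}g_i\Big\|=\Big\|h-\frac i{i+1}g_i\Big\|.$$

Put $c_i=z_i-x$, so that $(i+1)\gamma h=ic_i-(i+1)c_{i+1}$. Squaring the last inequality and multiplying by $\gamma(i+1)^2/2$, we obtain

$$\begin{aligned}\frac\gamma2\big((i+1)^2\|g_{i+1}\|^2-i^2\|g_i\|^2\big)&\le\langle ic_i-(i+1)c_{i+1},\,(i+1)g_{i+1}-ig_i\rangle\\&=i\langle g_i,c_i\rangle-(i+1)\langle g_{i+1},c_{i+1}\rangle\\&\quad-i(i+1)\langle g_{i+1}-g_i,z_{i+1}-z_i\rangle.\end{aligned}$$

The last term is zero for $i=0$. For $i\ge1$ it is nonpositive, because $G+N_C$ is monotone. Hence $\frac\gamma2i^2\|g_i\|^2+i\langle g_i,c_i\rangle$ is nonincreasing in $i$, and it vanishes at $i=0$. At $i=4(m+1)$ we have $g_i=e$ and $\gamma i/2=2$, which gives the second assertion. □

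The next lemma combines this step with one Ishikawa step into a single cut.

**Lemma 2.4.** *Assume* (H) *and put $\lambda=1/(6L)$. Let $(z,b)=E_m(x)$, $v\in Tz$ and $y=(1-\lambda)z+\lambda v$. Let $w\in Ty$ satisfy $\|v-w\|\le2D(Tz,Ty)$, and define*

$$W=\{q\in H:\langle b,z-q\rangle+\lambda\langle y-w,y-q\rangle\ge0\}.\tag{2.9}$$

*Then $\mathcal F\subset W$, and every $q\in W$ satisfies*

$$\|x-z\|\le\sqrt2\,\|x-q\|,\qquad\|z-v\|\le10L\,\|x-q\|.\tag{2.10}$$

Such a point $w$ always exists: if $D(Tz,Ty)=0$ take $w=v$, and otherwise use the definition of $D$.

*Proof.* The inclusion follows from Lemma 2.2(a), (b). Put

$$a=x-z,\qquad e=b-a,\qquad f=z-y=\lambda(z-v),\qquad f'=\lambda(y-w).$$

Then $\|f'-f\|\le\lambda(1+2L)\|f\|\le\frac12\|f\|$, and so $\langle f',f\rangle\ge\frac12\|f'\|^2+\frac38\|f\|^2$. For $q\in W$, (2.8) gives

$$\begin{aligned}\langle b+f',x-q\rangle&\ge\langle a+e,a\rangle+\langle f',a+f\rangle\\&\ge\tfrac12\|a\|^2+\tfrac38\|f\|^2+\tfrac12\|a+f'\|^2+2\|e\|^2\\&\ge\tfrac12\|a\|^2+\tfrac38\|f\|^2+\tfrac14\|b+f'\|^2.\end{aligned}$$

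The left side is at most $\frac14\|b+f'\|^2+\|x-q\|^2$. Therefore $\frac12\|a\|^2+\frac38\|f\|^2\le\|x-q\|^2$. Since $6\sqrt{8/3}<10$, (2.10) follows. □

The last lemma is needed only for the lower bound. The mapping in it is a periodic version of the play operator of hysteresis theory [8], with increasing widths.

**Lemma 2.5.** *For every integer $s\ge1$ and every $\tau>0$, there is a mapping $\Gamma:\mathbb R^s\to\mathbb R^s$ with the following properties.*

(a) *$\Gamma$ is $\frac12$-inverse strongly monotone.*

(b) *$\Gamma\xi=0$ if all coordinates of $\xi$ are equal, and also if all have modulus at most $\tau$.*

(c) *Let $1\le k\le s$. On the set of $\xi$ with $|\xi_j|\le\tau$ for all $j\ge k$, the vector $\Gamma\xi$ depends only on $\xi_1,\dots,\xi_k$, and $(\Gamma\xi)_j=0$ for $j>k$.*

(d) *$|\xi_i-\xi_j|\le\sqrt{|i-j|}\,\|\Gamma\xi\|+4s\tau$ for all $\xi$, $i$ and $j$.*

*Proof.* Let $I_j=[\xi_j-2j\tau,\ \xi_j+2j\tau]$. The continuous mapping $P_{I_s}\circ\dots\circ P_{I_1}$ has a fixed point in $I_s$. Hence there are numbers $y_0,\dots,y_s$ with

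$$y_j=P_{I_j}y_{j-1}\quad(1\le j\le s),\qquad y_0=y_s.\tag{2.11}$$

Put $g_j=y_j-y_{j-1}$. Then $|\xi_j-y_j|\le2j\tau$ and $g_j(\xi_j-y_j)=2j\tau|g_j|$. If $y',g'$ arise in the same way from $\xi'$, it follows that
$$(g_j-g_j')\big((\xi_j-y_j)-(\xi_j'-y_j')\big)\ge0.$$
Summing over $j$ and using $y_0-y_0'=y_s-y_s'$, we get

$$\langle g-g',\xi-\xi'\rangle\ge\sum_{j=1}^s(g_j-g_j')(y_j-y_j')=\tfrac12\|g-g'\|^2.$$

Thus $g$ is determined by $\xi$, and $\Gamma\xi:=g$ satisfies (a).

In both cases of (b) the intervals have a common point, which gives a constant solution of (2.11). In (c) we have $I_k\subset I_{k+1}\subset\dots\subset I_s$, so $y_j=y_k$ for $j\ge k$. The same $y$ then solves (2.11) for every vector of the given set with the same first $k$ coordinates. Finally, (d) follows from $|\xi_j-y_j|\le2s\tau$ and the Cauchy-Schwarz inequality. □

## 3. MAIN RESULT

Let $\{k_n\}$ and $\{m_n\}$ be positive integers with $\min\{k_n,m_n\}=1$ for every $n$. They fix the effort spent on $T$ and on $A$ in iteration $n$. Put $\lambda=1/(6L)$ and $x_1=u$. Given $x_n$, set $x_{n,0}=x_n$ and compute, for $j=0,\dots,k_n-1$,

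$$\begin{cases}(z_{n,j},b_{n,j})=E_{m_n}(x_{n,0})\ \text{ if }j=0,\qquad(z_{n,j},b_{n,j})=E_0(x_{n,j})\ \text{ if }j\ge1,\\ y_{n,j}=(1-\lambda)z_{n,j}+\lambda v_{n,j},\\ W_{n,j}=\{q\in H:\langle b_{n,j},z_{n,j}-q\rangle+\lambda\langle y_{n,j}-w_{n,j},y_{n,j}-q\rangle\ge0\},\\ x_{n,j+1}=P_{C_{n,j}}u.\end{cases}\tag{3.12}$$

Then set $x_{n+1}=x_{n,k_n}$. The selections $v_{n,j}\in Tz_{n,j}$ and $w_{n,j}\in Ty_{n,j}$ are arbitrary subject to $\|v_{n,j}-w_{n,j}\|\le2D(Tz_{n,j},Ty_{n,j})$. The sets $C_{n,j}$ are chosen by one of two rules, the same throughout the run:

**(I)** $C_{n,j}=W_{n,j}\cap Q(x_{n,j})\cap Q(x_n)$, an intersection of at most three half-spaces;

**(II)** $C_{n,j}$ is the intersection of $W_{n,j}$ with all cuts $W_{n',j'}$ computed earlier.

Iteration $n$ takes $2k_n$ evaluations of $T$, that is, selections of one element, and at most $16m_n$ evaluations of $A$. Let $j_n$ be an index minimizing $\|x_{n,j+1}-x_{n,j}\|$, and put

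$$\bar z_n=z_{n,j_n},\qquad\sigma_n=\big(\|x_{n+1}-u\|^2-\|x_n-u\|^2\big)^{1/2}.$$

**Theorem 3.1.** *Assume* (H) *and let $u\in H$. Under either rule, the scheme (3.12) is well defined and $\{x_n\}$ is bounded. Moreover, $\|\bar z_n-x_n\|\le3\sigma_n$ and*

$$r_T(\bar z_n)\le\frac{10L\,\sigma_n}{\sqrt{k_n}},\qquad r_A(\bar z_n)\le\frac{10d\,\sigma_n}{m_n},\qquad\sum_{n=1}^\infty\sigma_n^2\le\operatorname{dist}(u,\mathcal F)^2.\tag{3.13}$$

*Proof.* Every cut contains $\mathcal F$ by Lemma 2.4. If $x$ is $u$ itself, or the projection of $u$ onto a closed convex set containing $\mathcal F$, then $\mathcal F\subset Q(x)$. By induction, every $C_{n,j}$ and every $Q(x_{n,j})$ contains $\mathcal F$. So the scheme is well defined and $\|x_{n,j}-u\|\le\operatorname{dist}(u,\mathcal F)$.

Under both rules, $C_{n,j}\subset W_{n,j}\cap Q(x_{n,j})\cap Q(x_n)$. For rule (II) this holds because the sets decrease. By (2.6), the distances of successive points from $u$ are nondecreasing, and

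$$\sum_{j=0}^{k_n-1}\|x_{n,j+1}-x_{n,j}\|^2\le\sigma_n^2,\qquad\|x_{n,j}-x_n\|\le\sigma_n\quad(0\le j\le k_n).\tag{3.14}$$

The sum of the $\sigma_n^2$ telescopes, which gives the last inequality of (3.13).

By (3.14), $\|x_{n,j_n+1}-x_{n,j_n}\|\le\sigma_n/\sqrt{k_n}$. Apply (2.10) with $x=x_{n,j_n}$ and $q=x_{n,j_n+1}$. This yields the bound for $r_T(\bar z_n)$ and, with (3.14), the bound $\|\bar z_n-x_n\|\le(1+\sqrt2)\sigma_n$.

Next, (2.10) with $x=x_n$ and $q=x_{n,1}$ gives $\|x_n-z_{n,0}\|\le\sqrt2\,\sigma_n$. By (2.8), the vector $g_n=(d/m_n)\,b_{n,0}$ satisfies

$$g_n\in Az_{n,0}+N_Cz_{n,0},\qquad\|g_n\|\le\frac{3d\,\sigma_n}{\sqrt2\,m_n}.\tag{3.15}$$

If $j_n=0$, Lemma 2.2(c) gives the bound for $r_A(\bar z_n)$. If $j_n\ge1$, then $m_n=1$ and $\bar z_n=P_Cx_{n,j_n}$. Hence
$$\|\bar z_n-z_{n,0}\|\le\|x_{n,j_n}-z_{n,0}\|\le(1+\sqrt2)\sigma_n.$$
By Lemma 2.2(c), (d),
$$r_A(\bar z_n)\le\Big(\frac3{\sqrt2}+3(1+\sqrt2)\Big)d\,\sigma_n\le10d\,\sigma_n.\qquad\square$$

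**Theorem 3.2.** *Assume* (H) *and let $u\in H$. Suppose that rule* (II) *is used, or that rule* (I) *is used and $I-T$ is demiclosed at zero. Then $\mathcal F$ has a unique point $P_{\mathcal F}u$ nearest to $u$, and both $\{x_n\}$ and $\{\bar z_n\}$ converge strongly to it.*

*Proof.* By Theorem 3.1, $\sigma_n\to0$. Hence $r_T(\bar z_n)$, $r_A(\bar z_n)$ and $\|\bar z_n-x_n\|$ tend to zero. Let $\rho_\infty=\lim\|x_n-u\|$. We first find $x^*\in\mathcal F$ with $\|x^*-u\|\le\rho_\infty$.

**Case 1.** Rule (II) is used. Then $x_{n'}\in Q(x_n)$ for all $n'\ge n$, so $\{x_n\}$ is a Cauchy sequence by (2.6). Its limit $x^*$ is also the limit of $\{\bar z_n\}\subset C$. By Lemma 2.2(d), $x^*\in\mathcal F$.

**Case 2.** Rule (I) is used and $I-T$ is demiclosed at zero. Let $x_{n_i}\rightharpoonup x^*$, so that $\|x^*-u\|\le\rho_\infty$. Then also $\bar z_{n_i}\rightharpoonup x^*$ and $z_{n_i,0}\rightharpoonup x^*$. Thus $x^*\in C$, and $x^*\in F(T)$ by demiclosedness. For $c\in C$, monotonicity and (3.15) give

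$$\langle Ac,c-z_{n,0}\rangle\ge\langle Az_{n,0},c-z_{n,0}\rangle\ge\langle g_n,c-z_{n,0}\rangle\to0.$$

Therefore $x^*\in VI(C,A)$ by Lemma 2.1.

In both cases $\mathcal F\subset Q(x_n)$, so

$$\|p-x_n\|^2\le\|p-u\|^2-\|x_n-u\|^2\qquad(p\in\mathcal F).$$

Taking $p=x^*$ shows that $x_n\to x^*$. Passing to the limit for arbitrary $p$ shows that $x^*$ is the unique nearest point. □

We turn to the lower bound. A *method with budget $(N_T,N_A)$* makes at most $N_T$ evaluations of $T$ and at most $N_A$ evaluations of $A$, at points of $C$, and then returns a point of $C$. Each of its decisions is an arbitrary measurable function of a random seed and of the answers already received. It knows $C$ and all the constants, and there is no restriction on its memory or on its other computations.

**Theorem 3.3.** *Let $L\ge2$, and let $d,R,\varepsilon_T,\varepsilon_A>0$ be such that $K\ge160$ in (1.4). Let $H=\ell^2$ and $u=0$, and let $C$ be the closed ball of radius $\rho=(L+3)R$ about $0$. Let $\mathcal P$ be the class of pairs $(T,A)$ such that:*

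- *$T:C\to C$ is single-valued, $L$-Lipschitz and hemicontractive-type, and $I-T$ is demiclosed at zero;*
- *$A:C\to H$ is $d^{-1}$-inverse strongly monotone;*
- *$F(T)=\{p\}\subset VI(C,A)$ for some $p$ with $\|p\|\le R$.*

*Suppose that a method with finite budget $(N_T,N_A)$ returns an $(\varepsilon_T,\varepsilon_A)$-solution with probability at least $\frac12$ for every pair in $\mathcal P$. Then*

$$N_T\ge\frac{K_T^2}{40000}\qquad\text{and}\qquad N_A\ge\frac{K_A\min\{K_A,K_T\}}{40000}.$$

Every pair in $\mathcal P$ satisfies (H) and the further hypotheses that [11] places on $T$, $A$ and $\mathcal F$.

*Proof.* **Step 1. A family of pairs.** Let $n,\ell$ be any positive integers with $n\ell>N_A$. Put

$$J=N_T+1,\qquad\delta=\frac R{\sqrt{6n}},\qquad\eta=\frac R{\sqrt{2J}},\qquad\tau=\min\Big\{\frac\delta{96\,\ell^{3/2}},\ \frac\eta4\Big\}.$$

Let $\Gamma$ be given by Lemma 2.5 for $s=3\ell$ and this $\tau$. Take an orthonormal system consisting of vectors $\omega_{i,j}$ $(1\le i\le n,\ 1\le j\le3\ell)$ and $f_1,\dots,f_J$. We call $\omega_{i,1},\dots,\omega_{i,3\ell}$ the $i$-th *block*, and write $\xi^i(x)=(\langle x,\omega_{i,j}\rangle)_{j=1}^{3\ell}$. Put

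$$e_i=\frac1{\sqrt\ell}\sum_{j=1}^{\ell}\omega_{i,j},\qquad h_i=\frac1{\sqrt\ell}\sum_{j=2\ell+1}^{3\ell}\omega_{i,j},\qquad p=\frac\delta{\sqrt\ell}\sum_{i,j}\omega_{i,j}+\eta\sum_jf_j.$$

Then $\|p\|=R$, $\langle p,e_i\rangle=\delta$ and $\langle p,f_j\rangle=\eta$. With $t_+=\max\{t,0\}$, define

$$\begin{aligned}\varphi_i(x)&=\min\{\delta,\ (\delta-\langle x,e_i\rangle)_+,\ (\langle x,h_{i-1}\rangle-\delta/4)_+\},\\ \psi_j(x)&=\min\{\eta,\ (\eta-\langle x,f_j\rangle)_+,\ (\langle x,f_{j-1}\rangle-\eta/4)_+\},\\ \chi(x)&=\frac R{6\rho^2}\,(\langle x,f_J\rangle-\eta/4)_+,\end{aligned}$$

where the third entry is omitted in $\varphi_1$ and $\psi_1$. Induction on $j$ shows that

$$\psi_j(x)<\eta/4\ \text{ for all }j\quad\Longrightarrow\quad\langle x,f_J\rangle>3\eta/4.\tag{3.16}$$

Let $B$ be the closed ball of radius $2R$ about $0$, and let $Sx=\sum_i\varphi_i(x)e_i+\sum_j\psi_j(x)f_j$. For $x\in C$, define

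$$Tx=P_Bx+\frac L4\,Sx-\chi(x)(x-p),\qquad Ax=\frac d2\sum_{i,j}\big(\Gamma\xi^i(x)\big)_j\,\omega_{i,j}.\tag{3.17}$$

**Step 2. These pairs belong to $\mathcal P$.** By Lemma 2.5(a), (b), $A$ is $d^{-1}$-inverse strongly monotone and $A0=Ap=0$. In particular $p\in VI(C,A)$ and $\|x-d^{-1}Ax\|\le\|x\|$. Hence $r_A(x)=\|Ax\|$ on $C$.

The mapping $S$ is $\sqrt2$-Lipschitz, and $\|Sx\|\le R$. On $C$, the mapping $x\mapsto\chi(x)(x-p)$ has norm at most $R/3$ and Lipschitz constant at most $R/(2\rho)\le1/10$. Thus $T$ maps $C$ into $C$, and its Lipschitz constant is at most $1+\sqrt2L/4+1/10\le L$. Clearly $Tp=p$.

In the decomposition
$$x-Tx=(x-P_Bx)+\Big(-\frac L4Sx\Big)+\chi(x)(x-p),$$
each of the three terms has a nonnegative inner product with $x-p$. For the second term, this is because $\varphi_i(x)(\delta-\langle x,e_i\rangle)\ge0$ and $\psi_j(x)(\eta-\langle x,f_j\rangle)\ge0$. So $\langle x-Tx,x-p\rangle\ge0$, which is (1.1) at $p$. Also, each of the three inner products is at most $r_T(x)\|x-p\|$.

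If $\|x\|>2R$, then $\langle x/\|x\|,x-p\rangle\ge\|x\|-R\ge\|x-p\|/3$. Hence $\|x-P_Bx\|\le3r_T(x)$ for all $x\in C$. It follows that

$$\chi(x)\|x-p\|\le r_T(x),\qquad\frac L4\|Sx\|\le4r_T(x)+\chi(x)\|x-p\|.\tag{3.18}$$

Now let $x_k\rightharpoonup x$ in $C$ with $r_T(x_k)\to0$. Both $S$ and $\chi$ depend continuously on finitely many coordinates. By (3.18), $Sx_k\to0$, so $Sx=0$. By (3.16), $\chi(x)>0$, and then (3.18) gives $x_k\to p$. This proves that $F(T)=\{p\}$ and that $I-T$ is demiclosed at zero.

**Step 3. The last coordinates stay hidden.** Suppose that $a$ evaluations of $A$ and $b$ evaluations of $T$ have been made. Write $a=(i-1)\ell+t$ with $0\le t<\ell$. Since $a<n\ell$, we have $i\le n$. We declare the following vectors *disclosed*:

- all vectors of the blocks $1,\dots,i-1$;
- $\omega_{i,1},\dots,\omega_{i,\ell+t}$;
- $f_1,\dots,f_b$.

This set increases with $a$ and $b$. It never contains $f_J$ or any of the vectors forming $h_n$.

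Call a query point, or the returned point, *blind* if its inner product with every vector undisclosed at that moment has modulus at most $\tau$. The *truncated answer* to a query is computed from (3.17) after replacing by $0$ every vector that is still undisclosed once this query has been counted. We claim that for a blind query $x$ the truncated answer is the true one.

For a query to $A$, the blocks after the $i$-th contribute zero by Lemma 2.5(b). By Lemma 2.5(c), block $i$ contributes only through its first $\ell+t+1$ vectors, and these are disclosed once the query is counted.

For a query to $T$, we have $|\langle x,h_{i'}\rangle|\le\sqrt\ell\,\tau\le\delta/4$ for $i'\ge i$, and $|\langle x,f_j\rangle|\le\eta/4$ for $j>b$. Hence $\varphi_{i'}(x)=0$ for $i'>i$, $\psi_j(x)=0$ for $j>b+1$, and $\chi(x)=0$. The remaining terms involve only vectors disclosed once the query is counted.

In both cases the vanishing terms still vanish after truncation, which proves the claim.

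Let $M_0=3\ell n+J$. Choose the orthonormal system uniformly at random in a fixed subspace of dimension $M>M_0$, independently of the seed. Fix the seed, and run the method with truncated answers.

Consider a given step of this run and a possible set $\mathcal I$ of indices. The event that $\mathcal I$ is the disclosed set at that step is determined by the vectors indexed by $\mathcal I$. On that event, so is the point $x$ chosen by the method. Conditionally on these vectors, each other vector $\omega$ of the system is uniformly distributed on the unit sphere of a subspace of dimension at least $M-M_0$. So the conditional expectation of $\langle x,\omega\rangle^2$ is at most $\rho^2/(M-M_0)$.

By Markov's inequality and a union bound, the probability that some query or the returned point is not blind is at most

$$\frac{(N_T+N_A+1)M_0\,\rho^2}{(M-M_0)\,\tau^2}.$$

Take $M$ so large that this is at most $\frac14$. When all points are blind, the run coincides with the true run.

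By Fubini's theorem, for some orthonormal system the true run returns a blind point with probability at least $\frac34$. It returns an $(\varepsilon_T,\varepsilon_A)$-solution with probability at least $\frac12$. Hence the corresponding pair has an $(\varepsilon_T,\varepsilon_A)$-solution $x$ with

$$|\langle x,h_n\rangle|\le\delta/4,\qquad|\langle x,f_J\rangle|\le\eta/4.\tag{3.19}$$

In particular $\chi(x)=0$, and (3.18) gives

$$\varphi_i(x),\ \psi_j(x)\le\|Sx\|\le\frac{16\,\varepsilon_T}L=\frac{16R}{K_T}\qquad\text{for all }i,j.\tag{3.20}$$

**Step 4. The bound for $N_T$.** Apply Steps 1–3 with $n=1$ and $\ell=N_A+1$. By (3.16), (3.19) and (3.20), we must have $16R/K_T\ge\eta/4$. This says that $N_T+1\ge K_T^2/8192$. Since $K_T^2\ge25600$, the first bound follows.

**Step 5. The bound for $N_A$.** Put

$$\nu=\lfloor K/160\rfloor,\qquad n=\nu^2,\qquad\ell=\lfloor K_A/(60\nu)\rfloor.$$

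Both $\nu$ and $\ell$ are positive, and $n\ell\ge\nu K_A/120\ge KK_A/38400$. It therefore suffices to show that $N_A\ge n\ell$. Suppose otherwise, and let $x$ be the point given by Step 3.

Since $K_T\ge160\sqrt n$, (3.20) gives $\varphi_i(x)<\delta/4$ for all $i$. Moreover, $\|\Gamma\xi^i(x)\|\le2\|Ax\|/d\le2R/K_A$ and $K_A\ge60\ell\sqrt n$. Apply Lemma 2.5(d) to the index pairs $(j,j+2\ell)$ for $1\le j\le\ell$. This gives

$$|\langle x,h_i-e_i\rangle|\le\sqrt\ell\,\Big(\sqrt{2\ell}\,\frac{2R}{K_A}+12\ell\tau\Big)\le\frac\delta8+\frac\delta8=\frac\delta4.$$

From $\varphi_1(x)<\delta/4$ we get $\langle x,e_1\rangle>3\delta/4$. Whenever $\langle x,e_i\rangle>3\delta/4$, the last estimate gives $\langle x,h_i\rangle>\delta/2$. If $i<n$, the third entry of $\varphi_{i+1}(x)$ then exceeds $\delta/4$, so $\varphi_{i+1}(x)<\delta/4$ forces $\langle x,e_{i+1}\rangle>3\delta/4$. By induction, $\langle x,h_n\rangle>\delta/2$, which contradicts (3.19). □

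Constant parameters in (3.12) attain both lower bounds at once.

**Corollary 3.1.** *Assume* (H)*, and let $R\ge\operatorname{dist}(u,\mathcal F)$ and $K\ge1$. Put $\kappa=d\varepsilon_T/(L\varepsilon_A)$, and run (3.12), under either rule, with $m_n=\lceil\kappa\rceil$ and $k_n=\lceil\kappa^{-2}\rceil$. Stop at the first $n$ with*

$$\sigma_n\le\tfrac1{10}\max\{\varepsilon_T/L,\ \varepsilon_A/d\}.$$

*Then $\bar z_n$ is an $(\varepsilon_T,\varepsilon_A)$-solution, and the numbers of evaluations satisfy*

$$N_T\le404\,K_T^2,\qquad N_A\le3232\,K_A\min\{K_A,K_T\}.$$

*In the setting of Theorem 3.3, the orders (1.5) are therefore exact.*

*Proof.* Since $\kappa=K_A/K_T$, we have $\min\{k_n,m_n\}=1$ and

$$\frac{K_A}K\le m_n\le\frac{2K_A}K,\qquad\frac{K_T^2}{K^2}\le k_n\le\frac{2K_T^2}{K^2}.$$

The stopping threshold equals $R/(10K)$. By (3.13), the run stops at some $n\le100K^2+1\le101K^2$, and $\bar z_n$ meets both tolerances. Each iteration takes $2k_n$ evaluations of $T$ and at most $16m_n$ evaluations of $A$. □

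Letting $m_n$ grow gives rates along a single convergent run.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.2, let $0<\theta\le\frac12$, $k_n=1$ and $m_n=\lceil n^s\rceil$, where $s=\frac1{2\theta}-1$. Let $\hat z_n=\bar z_j$, where $j$ minimizes $\sigma_j$ over $n/2\le j\le n$. Let $N$ be the total number of evaluations in the first $n$ iterations. Then $\hat z_n\to P_{\mathcal F}u$, and for $R\ge\operatorname{dist}(u,\mathcal F)$,*

$$r_T(\hat z_n)\le c_\theta LR\,N^{-\theta},\qquad r_A(\hat z_n)\le c_\theta\,dR\,N^{-(1-\theta)},$$

*where $c_\theta$ depends only on $\theta$. For $L\ge2$, no method with $N$ evaluations in total guarantees the orders $N^{-\theta}$ and $N^{-\theta'}$, with $\theta'>1-\theta$, uniformly on the class $\mathcal P$ of Theorem 3.3.*

*Proof.* The convergence follows from Theorem 3.2. By (3.13), the chosen index satisfies $\sigma_j\le R\sqrt{2/n}$, and $m_j\ge(n/2)^s$. Also $N\le34\,n^{1+s}$. Since $\theta(1+s)=\frac12$ and $(1-\theta)(1+s)=s+\frac12$, the two estimates follow from (3.13).

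For the last claim, apply Theorem 3.3 with $K_T\asymp N^\theta$ and $K_A\asymp N^{\theta'}$. It gives $N\ge cN^{\theta+\theta'}$ for some $c>0$ and all large $N$, which is impossible. □

**Remark 3.1.** Theorems 3.1 and 3.2 give the limit of [11, Theorem 3.2] under the same or weaker hypotheses on $T$ and $A$, together with residual bounds of optimal order. The scheme (1.2) evaluates $T$ and $A$ equally often, and in the setting of Theorem 3.3 no scheme with this property attains (1.5) for all tolerances.

- If $K_A\ge K_T$, such a scheme needs at least order $K_AK_T$ evaluations of $T$, while (3.12) needs order $K_T^2$.
- If $K_A\le K_T$, it needs at least order $K_T^2$ evaluations of $A$, while (3.12) needs order $K_A^2$.

**Remark 3.2.** The rates concern the residuals (1.3), and no rate is claimed for $\|x_n-P_{\mathcal F}u\|$. The condition $Tp=\{p\}$ of [11] is retained. The lower bounds are high-dimensional: their proof applies in $\mathbb R^M$ when $M$ is large in terms of the budget and the constants, but not in a fixed dimension.

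## REFERENCES

[1] Bauschke, H. H., Chen, J. and Wang, X., *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639

[2] Bauschke, H. H. and Combettes, P. L., *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., **26** (2001), 248–264

[3] Cai, Y., Oikonomou, A. and Zheng, W., *Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion*, Proc. 41st Int. Conf. Machine Learning, **2024**

[4] Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A., *Lower bounds for finding stationary points I*, Math. Program., **184** (2020), 71–120

[5] Dang, C. D. and Lan, G., *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, Comput. Optim. Appl., **60** (2015), 277–310

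[6] Isiogugu, F. O., *Approximation of a common element of the fixed point sets of multivalued strictly pseudocontractive-type mappings and the set of solutions of an equilibrium problem in Hilbert spaces*, Abstr. Appl. Anal., **2016**, Article ID 3094838

[7] Jolaoso, L. O. and Aphane, M., *Strong convergence inertial projection and contraction method with self adaptive stepsize for pseudomonotone variational inequalities and fixed point problems*, J. Inequal. Appl., **2020**, doi:10.1186/s13660-020-02536-0

[8] Krasnosel'skii, M. A. and Pokrovskii, A. V., *Systems with Hysteresis*, Springer, Berlin, **1989**

[9] Lan, G., *Gradient sliding for composite optimization*, Math. Program., **159** (2016), 201–235

[10] Lee, S. and Kim, D., *Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems*, Adv. Neural Inf. Process. Syst., **34** (2021)

[11] Meche, T. H., Sangago, M. G. and Zegeye, H., *Iterative methods for a fixed point of hemicontractive-type mapping and a solution of a variational inequality problem*, Creat. Math. Inform., **25** (2016), No. 2, 183–196

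[12] Minty, G. J., *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29** (1962), 341–346

[13] Park, J. and Ryu, E. K., *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th Int. Conf. Machine Learning, **2022**

[14] Solodov, M. V. and Svaiter, B. F., *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program., **87** (2000), 189–202

[15] Takahashi, W., Takeuchi, Y. and Kubota, R., *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341** (2008), 276–286

[16] Woodworth, B. and Srebro, N., *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst., **29** (2016)

[17] Wu, Y., Luo, Q. and Ouyang, Y., *Parameter-free first-order method for constrained variational inequalities*, arXiv:2611.00229

[18] Yoon, T. and Ryu, E. K., *Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm*, Proc. 38th Int. Conf. Machine Learning, **2021**
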